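\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Empirical rates under shifts of the reference measure]{Empirical rates in sliced Wasserstein distance on Hilbert spaces under shifts of the reference measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han defined a sliced Wasserstein distance on a Hilbert space through the surface measure of a Gaussian reference measure, proved the empirical rate $n^{-1/(2p)}$, and asked whether a shift of the reference measure can improve or worsen the actual rate. We answer this question for $p>1$ and measures of bounded support, up to factors $n^{o(1)}$. If $Q$ is the reference covariance, a shift $h$ leaves all such rates unchanged if and only if $\ip{h}{(Q+r^2)^{-1}h}/\log(1/r)\to0$ as $r\to0$. Whenever this ratio has a limit in $[0,\infty]$, we determine exactly which functions of $t$ occur as the rate exponent of a single measure under the shifts $th$. For a finite limit they are lower envelopes of explicit parabolas, which gives sharp bounds on how much a shift can help or hurt. For an infinite limit they are all the even functions of Baire class one with values in $[\frac1{2p},\frac12]$.
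\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an infinite dimensional separable Hilbert space with unit sphere $S$, and let $\gamma$ be a nondegenerate Gaussian measure on $X$, called the reference measure. Its surface measure $\gamma_S$ is given on bounded continuous functions by
\begin{equation}\label{eq:surface-def}
\int_S\varphi\,\dd\gamma_S=\lim_{\eps\to0}\frac1{2\eps}\int_{|\|x\|-1|\le\eps}\varphi\,\dd\gamma .
\end{equation}
Han~\cite{Han} introduced the sliced Wasserstein distance
\begin{equation}\label{eq:SW}
SW_p^\gamma(\mu,\nu)=\Big(\frac1{\gamma_S(S)}\int_S W_p^p(\hat\mu_\theta,\hat\nu_\theta)\,\gamma_S(\dd\theta)\Big)^{\frac1p},
\end{equation}
where $\hat\mu_\theta$ is the image of $\mu$ under $\ip{\theta}{\cdot}$ and $W_p$ is the Wasserstein distance on $\R$. By \cite[Theorem 4.1]{Han}, if $\mu$ has a moment of order larger than $2p$, its empirical measure satisfies $\E SW_p^\gamma(\mu^n,\mu)\le Cn^{-1/(2p)}$.

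A measure with two atoms attains this rate for every $\gamma$, so the bound can be improved only for particular measures $\mu$. On the line, Bobkov and Ledoux~\cite{BL} showed how gaps in the support and regions of low density govern the rate, and when it is as fast as $n^{-1/2}$. Sliced versions on $\R^d$ were obtained in \cite{MBW,NSGK}; see also \cite{Nadjahi,Tran}. Wang~\cite{Wang} extended the distance to Banach spaces and proved rates for Markov processes. Gaussian directions in function spaces are used in practice, for instance in \cite{FMR,PB}.

In infinite dimensions there is no canonical reference measure, and the bound above does not see which one is chosen. Section~5 of the September 2023 version of \cite{Han} asks whether the choice matters, and specifically whether a shift of $\gamma$ can make the actual rate better or worse. We show that both can happen, and we determine when and by how much. Throughout, $p>1$, the measure $\mu$ has bounded support and is not a point mass, and rates are computed up to factors $n^{o(1)}$.

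Let $\gamma$ be centered with covariance $Q$, and let $h\in X$. The relevant size of the shift is
\[
\kappa=\lim_{r\to0}\frac{\ip{h}{(Q+r^2)^{-1}h}}{2\log(1/r)} .
\]
The shift preserves the rate of every $\mu$ exactly when this limit exists and is zero; see Theorem~\ref{thm:threshold}. This can happen even if the shifted Gaussian is singular to $\gamma$. Suppose more generally that the limit exists in $[0,\infty]$. Write the rate of $\mu$ under the shift $th$ as
\[
n^{-\frac1{2p}-\frac{b(t)}p+o(1)},
\]
so that $b(t)\in[0,\frac{p-1}2]$ measures the gain over Han's bound. Theorem~\ref{thm:main} lists all the functions $b$ that occur. If $\kappa<\infty$ and $s=\sqrt{\kappa/(p-1)}$, they are the even functions that are touched from above at every point by a parabola $c\,(1+s^2(t-\tau)^2)$. In particular
\[
\frac{b(0)}{1+\frac{s^2}2+s\sqrt{1+\frac{s^2}4}}\ \le\ b(1)\ \le\ (1+s^2)\,b(0),
\]
and both constants are attained. If $\kappa=\infty$, every even function of Baire class one with values in $[0,\frac{p-1}2]$ occurs. For example, one compactly supported measure has the slowest possible exponent $\frac1{2p}$ for $\gamma$ and the fastest possible exponent $\frac12$ for every shift $th$ with $t\ne0$. Another has the opposite behaviour. For Wiener measure on $L^2(0,1)$, the drift $h(x)=x^\alpha$ has $\kappa=0$ for $\frac12<\alpha<1$, $\kappa=\frac18$ for $\alpha=\frac12$, and $\kappa=\infty$ for $0<\alpha<\frac12$.

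To our knowledge, the rates of a fixed measure under different Gaussian reference measures have not been compared before. The phenomenon has no counterpart on $\R^d$; see Subsection~\ref{sub:comparison}. No condition on the eigenvalues of $Q$ is needed. We do use that the directions follow the surface measure \eqref{eq:surface-def}, and we make no claim about directions obtained by dividing a Gaussian vector by its norm.

Section~\ref{sec:setting} collects the basic estimates and states the results. Section~\ref{sec:limits} proves the lower bound that limits the effect of a shift. Section~\ref{sec:construction} constructs measures with prescribed rates.

\subsection{Notation}
We fix $p\in(1,\infty)$ and put $\beta=\frac{p-1}2$. The measure $\gamma$ is the law of $G=\sum_i\lambda_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis, the $\xi_i$ are independent standard Gaussians, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_i\lambda_i^2<\infty$. Thus $Qe_i=\lambda_i^2e_i$. We write $x_i=\ip{x}{e_i}$ and $X_m=\operatorname{span}(e_1,\dots,e_m)$, and $\Pi_m$ is the orthogonal projection onto $X_m^\perp$.

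\textit{Shifts:} we fix $h\in X$. For $t\in\R$, $\sigma_t$ is the surface measure of the law of $th+G$, normalized to have mass one, and $SW_{p,t}$ is the corresponding distance \eqref{eq:SW}.

\textit{Gain:} $\mathcal P_*$ is the set of probability measures on $X$ that have bounded support and are not point masses. For $\mu\in\mathcal P_*$, $\mu^n$ is the empirical measure of $n\ge2$ independent samples, and $b_n(t)$ is defined by
\[
\sqrt n\,\big(\E SW_{p,t}(\mu^n,\mu)\big)^p=n^{-b_n(t)} .
\]

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and terms $o(1)$, may depend on fixed data such as $p,\gamma,h,t,\mu$. They never depend on the direction $\theta$ or on the sample.

\section{Sliced Wasserstein distance with a shifted reference measure}\label{sec:setting}

This section describes $\sigma_t$, compares the projections in nearby directions, and splits the shift into two parts. The main theorems are stated at its end.

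\subsection{Surface measure of a shifted Gaussian}
Given $m\ge2$, let $Y_t=\Pi_m(th+G)$ and $\rho(y)=\sqrt{1-\|y\|^2}$. Let $\Omega$ be uniform on the unit sphere of $X_m$ and independent of $G$.

\begin{lemma}\label{lem:surface}
The measure $\sigma_t$ is well defined, has full support in $S$, and is narrowly continuous in $t$. For every $m\ge2$ and every Borel function $\varphi\ge0$,
\begin{equation}\label{eq:surface}
\int_S\varphi\,\dd\sigma_t\asymp\E\Big[\one_{\{\|Y_t\|<1\}}\,\rho(Y_t)^{m-2}\,\varphi\big(\rho(Y_t)\Omega+Y_t\big)\Big],
\end{equation}
with constants depending only on $m,t,h,\gamma$.
\end{lemma}

\begin{proof}
Let $\psi_t$ be the density of the component of $th+G$ in $X_m$, and let $\varphi$ be bounded and continuous. Condition on $Y_t$, use polar coordinates in $X_m$, and write the radius as $\rho_R=(R^2-\|Y_t\|^2)^{1/2}$. The integral of $\varphi$ over the shell in \eqref{eq:surface-def} becomes $\int_{1-\eps}^{1+\eps}I(t,R)\,\dd R$, where
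\[
I(t,R)=|\mathbb S^{m-1}|\,R\;\E\Big[\one_{\{\|Y_t\|<R\}}\,\rho_R^{m-2}\,\psi_t(\rho_R\Omega)\,\varphi(\rho_R\Omega+Y_t)\Big].
\]
Since $\PP(\|Y_t\|=1)=0$, dominated convergence shows that $I$ is continuous at each point $(t,1)$. So the surface measure is the finite nonzero measure $\varphi\mapsto I(t,1)$, and it is continuous in $t$. The density $\psi_t$ is bounded above and below on the unit ball of $X_m$, which gives \eqref{eq:surface}. Finally, $Y_t$ has full support in $X_m^\perp$, and the map $(y,\omega)\mapsto\rho(y)\omega+y$ is continuous with dense range in $S$.
\end{proof}

\subsection{Projections in nearby directions}
We use the following standard facts about measures on the line \cite{BL}. The distance $W_q$ is the $L^q(0,1)$ distance between quantile functions, and $W_1$ is also the $L^1$ distance between distribution functions. If $F$ and $F_n$ are the distribution functions of $\hat\mu_\theta$ and $\hat\mu^n_\theta$, then $\E|F_n-F|\le\frac1{2\sqrt n}$ pointwise. Hence, for $\mu\in\mathcal P_*$,
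\begin{equation}\label{eq:DKW}
\E W_1(\hat\mu_\theta^n,\hat\mu_\theta)\lesssim n^{-\frac12},\qquad
\PP\big(\|F_n-F\|_\infty\ge x\big)\le2e^{-2nx^2}\quad(x>0).
\end{equation}
The second bound is the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}.

\begin{lemma}\label{lem:basic}
For $\mu\in\mathcal P_*$, each $b_n$ is even and continuous, and $n^{-\beta}\lesssim n^{-b_n(t)}\lesssim1$ for every $t$.
\end{lemma}

\begin{proof}
The upper bound follows from $W_p^p\lesssim W_1$, \eqref{eq:DKW} and Jensen's inequality. For the lower bound, $SW_{p,t}(\mu^n,\mu)$ is at least the $\sigma_t$-average of the distance between the means of $\hat\mu^n_\theta$ and $\hat\mu_\theta$. The variance of $\hat\mu_\theta$ is positive on a nonempty open subset of $S$. So $\E SW_{p,t}(\mu^n,\mu)$ is positive, and it is $\gtrsim n^{-1/2}$ by the central limit theorem and Fatou's lemma.

The function $\theta\mapsto W_p^p(\hat\mu^n_\theta,\hat\mu_\theta)$ is even, bounded and continuous \cite[Subsection 2.2]{Han}, and $\sigma_{-t}$ is the image of $\sigma_t$ under $\theta\mapsto-\theta$. With Lemma~\ref{lem:surface}, this gives the first assertion.
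\end{proof}

The Lipschitz estimate in $\theta$ from \cite{Han} has an error term that does not decay with $n$. In the next estimate the error carries a factor $W_1$.

\begin{lemma}\label{lem:nearby}
If $\mu,\nu$ are supported in the unit ball and $\theta,\theta'\in S$ satisfy $\|\theta-\theta'\|\le\eps$, then
\[
W_p^p(\hat\nu_\theta,\hat\mu_\theta)\le2^p\,W_p^p(\hat\nu_{\theta'},\hat\mu_{\theta'})+(4\eps)^{p-1}\,W_1(\hat\nu_\theta,\hat\mu_\theta).
\]
\end{lemma}

\begin{proof}
Let $\Phi_\theta$ be the difference of the quantile functions of $\hat\nu_\theta$ and $\hat\mu_\theta$. Replacing $\theta$ by $\theta'$ moves every projected point, and hence every quantile, by at most $\eps$. So $|\Phi_\theta-\Phi_{\theta'}|\le2\eps$. Where $|\Phi_\theta|\ge4\eps$ we have $|\Phi_\theta|^p\le2^p|\Phi_{\theta'}|^p$. Elsewhere $|\Phi_\theta|^p\le(4\eps)^{p-1}|\Phi_\theta|$. Integrate over $(0,1)$.
\end{proof}

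\subsection{The size of a shift}
Define
\[
D(r)=\sum_{i\ge1}\frac{h_i^2}{\lambda_i^2+r^2},\qquad
\bar\kappa=\limsup_{r\to0}\frac{D(r)}{2\log(1/r)}\in[0,\infty].
\]
We write $\kappa$ for $\bar\kappa$ when the limit exists. We shall split $h$ into a Cameron--Martin vector and a small remainder. This device is familiar from the study of shifted small balls \cite{KLL,VZ}.

\begin{lemma}\label{lem:split}
Fix $m$. For $r>0$ let $a=(Q+r^2)^{-1}\Pi_mh$ and $w=r^2a$. Then $a\in X_m^\perp$ and
\[
\Pi_mh=Qa+w,\qquad \ip{Qa}{a}+r^2\|a\|^2=\ip ha,\qquad D(r)-O(1)\le\ip ha\le D(r).
\]
In particular $\|w\|\le r\sqrt{D(r)}$. If $0<\kappa<\infty$, then $\ip wa/\ip ha\to0$ as $r\to0$.
\end{lemma}

\begin{proof}
The identities are immediate, and $\ip ha$ is the series $D(r)$ without its first $m$ terms. For the last claim, note that
\[
D(r)-D(2r)=\sum_i\frac{3r^2h_i^2}{(\lambda_i^2+r^2)(\lambda_i^2+4r^2)}\ge\frac34\,r^2\|a\|^2=\frac34\ip wa,
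\]
and that $D(2r)/D(r)\to1$ when $0<\kappa<\infty$.
\end{proof}

The Cameron--Martin formula \cite{Bogachev} states that for $a\in X$, $z\in\R$ and Borel $\varphi\ge0$,
\begin{equation}\label{eq:CM}
\E\,\varphi(G+zQa)=\E\Big[\varphi(G)\exp\Big(z\ip aG-\frac{z^2}2\ip{Qa}a\Big)\Big].
\end{equation}

\subsection{The possible convergence rates}
The first theorem holds for every $h\in X$.

\begin{theorem}\label{thm:threshold}
If $\bar\kappa=0$, then $b_n(1)-b_n(0)\to0$ for every $\mu\in\mathcal P_*$. If $\bar\kappa>0$, there is a compactly supported $\mu\in\mathcal P_*$ with $\limsup_n\,(b_n(1)-b_n(0))>0$, and another with $\limsup_n\,(b_n(0)-b_n(1))>0$.
\end{theorem}

\begin{definition}
Let $b:\R\to[0,\beta]$ be even. For $s\in[0,\infty)$, we call $b$ \emph{$s$-admissible} if for every $t_0\in\R$ there are $c\ge0$ and $\tau\in\R$ such that
\[
b(t)\le c\,\big(1+s^2(t-\tau)^2\big)\quad\text{for all }t\in\R,\text{ with equality at }t=t_0 .
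\]
We call $b$ \emph{$\infty$-admissible} if it is of Baire class one, that is, a pointwise limit of continuous functions.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\kappa\in[0,\infty]$ exists, and let $s=\sqrt{\kappa/(p-1)}$. For $b:\R\to\R$ the following are equivalent.
\begin{enumerate}[\rm(i)]
\item There is $\mu\in\mathcal P_*$ such that, for every $t\in\R$,
\[
\E SW_{p,t}(\mu^n,\mu)=n^{-\frac1{2p}-\frac{b(t)}p+o(1)} .
\]
\item The function $b$ is $s$-admissible.
\end{enumerate}
The measure in {\rm(i)} can be chosen with compact support.
\end{theorem}

For a single shift this gives the following answer to Han's question.

\begin{corollary}\label{cor:pairs}
In the setting of Theorem~\ref{thm:main}, let $(b_0,b_1)\in[0,\beta]^2$. If $\kappa<\infty$, there is $\mu\in\mathcal P_*$ with $b_n(0)\to b_0$ and $b_n(1)\to b_1$ if and only if
\[
\Lambda^{-1}b_0\le b_1\le(1+s^2)\,b_0,\qquad\text{where }\Lambda=1+\tfrac{s^2}2+s\sqrt{1+\tfrac{s^2}4}.
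\]
If $\kappa=\infty$, such a measure exists for every pair $(b_0,b_1)$.
\end{corollary}

\section{Limits on the effect of a shift}\label{sec:limits}

In this section we prove that slow convergence for one shift forces slow convergence for the others. By Lemma~\ref{lem:nearby}, a direction with large empirical error has a neighbourhood of such directions, and its radius is determined by the size of the error. This neighbourhood absorbs the remainder $w$ of Lemma~\ref{lem:split}, and the rest of the shift is handled by \eqref{eq:CM}.

\begin{theorem}\label{thm:lower}
Let $\bar\kappa<\infty$, $s^2=\bar\kappa/(p-1)$, $\mu\in\mathcal P_*$ and $t_0\in\R$. Suppose that $b_n(t_0)\to b_*$ along an infinite set $\mathcal N$ of integers. Then there are $c\ge0$ and $\tau\in\R$ with $c\,(1+s^2(t_0-\tau)^2)=b_*$ and
\[
\liminf_{n\in\mathcal N}b_n(t)\le c\,\big(1+s^2(t-\tau)^2\big)\qquad\text{for all }t\in\R.
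\]
\end{theorem}

\begin{proof}
A dilation of $\mu$ changes $b_n$ by $o(1)$, so assume that $\mu$ is supported in the unit ball. Fix $\zeta\in(0,1)$ and an integer $m$ with $(m-2)\zeta\ge p$. Constants may depend on $\zeta$, and $n\in\mathcal N$ is large.

\emph{Step 1: locating the error.} Define the random function and set
\[
f(\theta)=\sqrt n\,W_p^p(\hat\mu^n_\theta,\hat\mu_\theta),\qquad
\Gamma=\{\theta\in S:\sqrt n\,W_1(\hat\mu^n_\theta,\hat\mu_\theta)\le\log n\},
\]
so that $n^{-b_n(t)/p}=\E(\int f\,\dd\sigma_t)^{1/p}$. We have $f\le2^p\sqrt n$ on $S$ and $f\le2^{p-1}\log n$ on $\Gamma$. By \eqref{eq:DKW}, $\PP(\theta\notin\Gamma)\le2e^{-(\log n)^2/2}$ for each $\theta$.

Let $\eps$ range over the powers of $2$ in $[1/n,1]$, and put
\[
U_\eps=\{\theta\in\Gamma: f(\theta)\ge2(4\eps)^{p-1}\log n\}.
\]
Lemma~\ref{lem:nearby} gives
\begin{equation}\label{eq:thick}
f(\theta')\ge\eps^{p-1}\qquad\text{if }\theta\in U_\eps,\ \theta'\in S,\ \|\theta-\theta'\|\le\eps.
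\end{equation}
The set $U_1$ is empty. Considering the largest $\eps$ with $\theta\in U_\eps$, if there is one, we get
\begin{equation}\label{eq:layers}
f\lesssim\log n\,\Big(n^{-2\beta}+\sum_\eps\eps^{p-1}\one_{U_\eps}\Big)\qquad\text{on }\Gamma.
\end{equation}

For each $\eps$, take $a$ and $w$ from Lemma~\ref{lem:split} with $r=\eps n^{-3\zeta}$, and set $L^2=\ip{Qa}a$. Uniformly in $\eps$,
\begin{equation}\label{eq:Lw}
L^2\le(2\bar\kappa+o(1))\log(1/r)=O(\log n),\qquad\|w\|=o(\eps n^{-2\zeta}).
\end{equation}
For integers $l$ with $|l|\le(\log n)^2$, let
\[
U_{\eps,l}=\big\{\theta\in U_\eps:\ \rho(\Pi_m\theta)\ge n^{-\zeta},\ \ l\le\ip a{\theta-t_0h}<l+1\big\}.
\]
At $\theta=\rho(Y_{t_0})\Omega+Y_{t_0}$ we have $\ip a{\theta-t_0h}=\ip aG$, a centered Gaussian of variance $L^2$. By \eqref{eq:surface}, \eqref{eq:Lw} and the choice of $m$, the sets $U_{\eps,l}$ therefore cover $U_\eps$ up to $\sigma_{t_0}$-measure $O(n^{-p})$. Thus \eqref{eq:layers} yields
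\[
\int f\,\dd\sigma_{t_0}\lesssim\log n\sum_{\eps,l}\eps^{p-1}\sigma_{t_0}(U_{\eps,l})+R,\qquad R\ge0,\quad \E R\lesssim n^{-2\beta}\log n.
\]
Take $p$-th roots, which are subadditive, and then expectations. The term $R$ is negligible by Lemma~\ref{lem:basic}, and there are $O((\log n)^3)$ pairs $(\eps,l)$. So there is a deterministic pair, depending on $n$, with
\begin{equation}\label{eq:cell}
\E\big(\eps^{p-1}\sigma_{t_0}(U_{\eps,l})\big)^{1/p}\ge n^{-b_*/p-o(1)} .
\end{equation}

For this pair set
\[
x_n=\frac{(p-1)\log(1/\eps)}{\log n},\qquad A_n=\frac{L^2}{2\log n},\qquad B_n=\frac l{\log n}.
\]
By \eqref{eq:Lw}, $A_n\le s^2x_n+3\zeta\bar\kappa+o(1)$. Also $\sigma_{t_0}(U_{\eps,l})\lesssim\PP(l\le\ip aG<l+1)$ for every sample. Together with \eqref{eq:cell} and the Gaussian tail bound, this gives
\[
x_n\le b_*+o(1),\qquad\big(|B_n|-1/\log n\big)_+^2\le4A_n\big(b_*-x_n+o(1)\big).
\]
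These bounds also hold if $L=0$, since then $l=0$. Hence a subsequence of $(x_n,A_n,B_n)$ converges to a triple with
\begin{equation}\label{eq:triple}
0\le x\le b_*,\qquad0\le A\le s^2x+3\zeta\bar\kappa,\qquad B^2\le4A(b_*-x).
\end{equation}

\emph{Step 2: changing the shift.} Fix $t=t_0+z$. Since $Y_t=Y_{t_0}+zQa+zw$, formula \eqref{eq:CM} gives
\begin{equation}\label{eq:change}
\E\,\varphi(Y_t)=\E\big[\varphi(Y_{t_0}+zw)\,e^{z\ip aG-z^2L^2/2}\big].
\end{equation}
Let $\theta=\rho(y)\omega+y\in U_{\eps,l}$, where $y=\Pi_m\theta$, and let $y'=y+zw$. Since $\rho(y)\ge n^{-\zeta}$, \eqref{eq:Lw} shows that $\|y'\|<1$ and $\rho(y')=(1+o(\eps))\rho(y)$. So $\theta'=\rho(y')\omega+y'$ is within distance $\eps$ of $\theta$, and $f(\theta')\ge\eps^{p-1}$ by \eqref{eq:thick}. Apply \eqref{eq:surface} at $t$, then \eqref{eq:change}, then \eqref{eq:surface} at $t_0$. For every sample we obtain
\[
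\int f\,\dd\sigma_t\gtrsim e^{zl-|z|-z^2L^2/2}\,\eps^{p-1}\sigma_{t_0}(U_{\eps,l}).
\]
By \eqref{eq:cell}, $b_n(t_0+z)\le b_*-B_nz+A_nz^2+o(1)$. The subsequence in Step 1 does not depend on $z$, so
\begin{equation}\label{eq:quadratic}
\liminf_{n\in\mathcal N}b_n(t_0+z)\le b_*-Bz+Az^2\qquad\text{for all }z\in\R.
\end{equation}

\emph{Step 3: the parabola.} The triples $(x,A,B)$ stay bounded as $\zeta\to0$. A limit point satisfies \eqref{eq:quadratic}, and it satisfies \eqref{eq:triple} with $\zeta=0$. In particular $B^2\le4s^2x(b_*-x)$. By the intermediate value theorem there is $c\in[x,b_*]$ with $B^2=4s^2c\,(b_*-c)$, and then $A\le s^2c$. If $s^2c>0$, then
\[
b_*-Bz+Az^2\le b_*-Bz+s^2cz^2=c\Big(1+s^2\Big(z-\frac B{2s^2c}\Big)^2\Big),
\]
with equality at $z=0$, as required. If $s^2c=0$, then $A=B=0$, and the parabola $b_*(1+s^2(t-t_0)^2)$ works.
\end{proof}

\begin{proof}[Proof of {\rm(i)$\Rightarrow$(ii)} in Theorem~\ref{thm:main}]
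Condition (i) says that $b_n\to b$ pointwise. By Lemma~\ref{lem:basic}, $b$ is even, of Baire class one, and takes values in $[0,\beta]$. If $\kappa<\infty$, Theorem~\ref{thm:lower} supplies the parabolas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} when $\bar\kappa=0$]
The sequences $b_n(0)$ and $b_n(1)$ are bounded. Along any subsequence on which both converge, Theorem~\ref{thm:lower} with $s=0$ shows that each limit is at most the other.
\end{proof}

\section{Measures with prescribed convergence rates}\label{sec:construction}

We now construct the examples. We start from length measure on a segment and make it very light on many short intervals, called gaps. As in \cite{BL}, such intervals slow the convergence. At each gap we attach short segments, called whiskers. The projections of the whiskers fill the projected gap unless $\theta$ lies in a cone of our choice. We then choose cones that detect the value of $t$.

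\subsection{A segment with gaps and whiskers}
For $g\ge1$ let $J_g=[\frac1{g+1},\frac1g]$. Suppose that we are given numbers $0<\eta_g\le\eps_g$ and nonempty finite sets $V_g=-V_g\subset X$ with
\begin{equation}\label{eq:size}
\eps_g\max(1,\|v\|)\le|J_g|/20\qquad\text{for all }v\in V_g.
\end{equation}
Write
\[
|\theta|_g=\max_{v\in V_g}\ip\theta v,\qquad C_g=\{\theta\in S:|\theta_1|>|\theta|_g\}.
\]

In the middle third of $J_g$ place $M_g=\lfloor|J_g|/(9\eps_g)\rfloor\ge|J_g|/(18\eps_g)$ consecutive intervals of length $3\eps_g$. The open middle third $(x,x+\eps_g)$ of each of them is a \emph{gap of index $g$}. Its \emph{whiskers} are the segments $xe_1+[0,\eps_g]v$ with $v\in V_g$. Let $\nu$ be the sum of the following measures:
\begin{itemize}
\item length measure on $[-1,2]e_1$, with its density lowered to $\eta_g/\eps_g$ on each gap of index $g$;
\item the uniform measure of mass $\eps_g/|V_g|$ on each whisker of index $g$.
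\end{itemize}
Then $2\le\nu(X)\le4$, and we set $\mu=\nu/\nu(X)$. The whiskers of index $g$ lie within $2/g$ of the origin. So the union of the segment and the whiskers is compact and connected, and it is the support of $\mu$.

\begin{lemma}\label{lem:gaps}
There is an absolute $n_0$ such that the following hold for $n\ge n_0$ and $\theta\in S$, with constants depending only on $p$.
\begin{enumerate}[\rm(a)]
\item If $n\le\eta_g^{-2}$, $\theta_1\ge\frac12$ and $\theta_1>|\theta|_g$, then
\[
\sqrt n\,\big(\E W_p(\hat\mu^n_\theta,\hat\mu_\theta)\big)^p\gtrsim|J_g|\,(\theta_1-|\theta|_g)^p\,\eps_g^{p-1}.
\]
\item With $\Delta=n^{-1/2}\log n$, we have $\sqrt n\,\E W_p^p(\hat\mu^n_\theta,\hat\mu_\theta)\lesssim\ell^{p-1}$, where
\[
\ell=2\Delta+\sup_g|\theta|_g\min(\eps_g,|V_g|\Delta)+\sup_g\one_{C_g}(\theta)\,\eps_g\min(1,\Delta/\eta_g).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ and $F_n$ be the distribution functions of $\hat\mu_\theta$ and $\hat\mu_\theta^n$.

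\emph{(a)} To each gap $(x,x+\eps_g)$ of index $g$ associate the interval
\[
I_x=\big(\theta_1x+|\theta|_g\eps_g,\ \theta_1x+\theta_1\eps_g\big).
\]
These $M_g$ intervals are disjoint and have length $d=(\theta_1-|\theta|_g)\eps_g$. No projected whisker of index $g$ meets them, because the left endpoints of the gaps are $3\eps_g$ apart and $|\theta|_g<\theta_1$. A whisker of index $g'\ne g$ is attached at distance at least $|J_{g'}|/3$ from $J_g$ and has length at most $|J_{g'}|/20$. Since $\theta_1\ge\frac12$, its projection misses $\theta_1J_g$. Hence $\hat\mu_\theta(I_x)\le\eta_g$.

Let $m_x$ be the midpoint of $I_x$. The pieces $[-1,0]e_1$ and $[1,2]e_1$ have $\nu$-mass one each, so $F(m_x)\in[\frac14,\frac34]$. Put $R_x=(|F_n(m_x)-F(m_x)|-\eta_g)_+$. Since $\eta_g\le n^{-1/2}$, the Berry--Esseen theorem gives $\PP(R_x\ge n^{-1/2})\gtrsim1$ for $n\ge n_0$.

Fix the sample, and let $(Z,Z')$ be any coupling of $\hat\mu_\theta$ and $\hat\mu^n_\theta$. Consider the event that $Z\notin I_x$ and exactly one of $Z,Z'$ is at most $m_x$. It has probability at least $R_x$. On this event the interval between $Z$ and $Z'$ contains half of $I_x$. So if $i$ of these events occur, then $|Z-Z'|^p\ge(id/2)^p\ge i(d/2)^p$. Therefore $W_p^p(\hat\mu^n_\theta,\hat\mu_\theta)\ge(d/2)^p\sum_xR_x$. By concavity of the $p$-th root,
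\[
\E W_p(\hat\mu^n_\theta,\hat\mu_\theta)\ge\frac d2\,M_g^{1/p}\cdot\frac1{M_g}\sum_x\E R_x^{1/p}\gtrsim d\,M_g^{1/p}\,n^{-\frac1{2p}},
\]
which proves (a).

\emph{(b)} We claim that every point $z$ of the support of $\hat\nu_\theta$ satisfies
\begin{equation}\label{eq:mass}
\hat\nu_\theta([z-\ell,z+\ell])\ge\Delta.
\end{equation}

First let $z=\theta_1x$, where $x\in[-1,2]$ lies in no gap. The interval $I=[x-2\Delta,x+2\Delta]\cap[-1,2]$ has length at least $2\Delta$. Reflect the part of each gap inside $I$ across the endpoint of that gap nearest to $x$. The images lie in $I$, are disjoint, and meet no gap. So at least half of $I$ lies outside the gaps, and \eqref{eq:mass} holds with $2\Delta$ in place of $\ell$.

Next let $z$ lie in a projected whisker of index $g$. If $|V_g|\Delta\le\eps_g$, then $z$ lies in the projection of a piece of that whisker of mass $\Delta$, and this projection has length at most $|\theta|_g|V_g|\Delta$. Otherwise we use that $z$ is within $|\theta|_g\eps_g$ of the projected point of attachment, to which the first case applies.

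Finally let $z$ lie in a projected gap of index $g$. If $\theta\notin C_g$, then by the symmetry of $V_g$ one of the projected whiskers contains the projected gap, and the second case applies. If $\theta\in C_g$ and $\Delta\le\eta_g$, use a piece of the gap of length $\eps_g\Delta/\eta_g$. If $\theta\in C_g$ and $\Delta>\eta_g$, apply the first case to an endpoint of the gap. This proves \eqref{eq:mass}.

The support of $\hat\mu_\theta$ is an interval, and it contains all quantiles of $F$ and $F_n$. Suppose that the $u$-quantiles of $F$ and $F_n$ differ by more than $2\ell$ for some $u\in(0,1)$. By \eqref{eq:mass}, a closed interval strictly between them has $\hat\mu_\theta$-mass at least $\Delta/4$. Strictly between the two quantiles, $u$ lies between $F$ and $F_n$, so $|F_n-F|\ge|F-u|$ there, and $F-u$ does not change sign. It follows that $\|F_n-F\|_\infty\ge\Delta/4$.

Thus $W_p^p\le(2\ell)^{p-1}W_1$ on the event $\|F_n-F\|_\infty<\Delta/4$. By \eqref{eq:DKW},
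\[
\sqrt n\,\E W_p^p(\hat\mu^n_\theta,\hat\mu_\theta)\lesssim\ell^{p-1}+\sqrt n\,e^{-(\log n)^2/8}\lesssim\ell^{p-1}.\qedhere
\]
\end{proof}

\subsection{Cones that detect the shift}\label{sub:cones}
From now on $m=2$. Let $a_k$ and $w_k$ be given by Lemma~\ref{lem:split} with $r_k=k^6e^{-k}$, and put $D_k=\ip h{a_k}$. If $\kappa$ exists, then $D_k/(2k)\to\kappa$. In this subsection $k$ ranges over an infinite set along which $D_k\to\infty$. Put $u_k=a_k/D_k$. By Lemma~\ref{lem:split}, for large $k$,
\begin{equation}\label{eq:estimator}
\|u_k\|\le k^{-6}e^k,\qquad\ip{Y_t}{u_k}=t+\ip G{u_k},\qquad\operatorname{Var}\ip G{u_k}\le1/D_k.
\end{equation}
So $\ip\theta{u_k}$ estimates $t$. A cone can only compare this quantity with another homogeneous quantity, for which we use $\theta_1$. We therefore also force $|\theta_1|$ to be close to $1$.

For an integer $j\ge8$, let $\delta=j^{-3}$ and $K=\lfloor k/(j\log(6/\delta))\rfloor$. By the volume bound, the unit sphere of $X_K$ has a symmetric $\frac\delta2$-net $\mathcal R$ with $|\mathcal R|\le2(6/\delta)^K\le2e^{k/j}$. For $\tau\in[0,j]$ define
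\begin{equation}\label{eq:V}
V=(1-\delta)\mathcal R\ \cup\ \{\pm\delta^{-1}(u_k-\tau e_1)\},\qquad|\theta|_V=\max_{v\in V}\ip\theta v,
\end{equation}
and
\[
C=\{\theta\in S:|\theta_1|>|\theta|_V\},\qquad
C'=\{\theta\in S:\theta_1\ge\tfrac12,\ \theta_1\ge|\theta|_V+\tfrac\delta2\}.
\]

\begin{lemma}\label{lem:cones}
For each $j\ge8$ there is $k_j$ such that the following hold for $k\ge k_j$ and all $t,\tau\in[0,j]$. The implied constants may depend on $t$, but not on $j,k,\tau$.
\begin{enumerate}[\rm(a)]
\item $\int|\theta|_V^{p-1}\,\dd\sigma_t\lesssim j^{4(p-1)}$.
\item $\sigma_t(C)\lesssim e^{-j^3k}+\exp\big(-\frac12D_k(|t-\tau|-3j^{-2})_+^2\big)$.
\item If $|t-\tau|\le j^{-4}$, then $\sigma_t(C')\gtrsim e^{-k/j}$.
\item If $0<\kappa<\infty$, then $\sigma_t(C')\gtrsim\exp\big(-\kappa k(t-\tau)^2-k/j\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=\ip\theta{u_k}$. By \eqref{eq:surface}, the law of $\Pi_2\theta$ under $\sigma_t$ is at most a constant times the law of $Y_t$. Part (a) follows from this, \eqref{eq:estimator}, and $|\theta|_V\le1+j^3(|T|+j)$.

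\emph{(b)} For large $k$ we have $K\ge2$ and $j\|\Pi_Kh\|+\E\|\Pi_KG\|\le\delta/4$. The norm $\|\Pi_KG\|$ is a $\lambda_K$-Lipschitz function of $(\xi_i)$. The Gaussian concentration inequality gives
\[
\sigma_t(\|\Pi_K\theta\|>\delta/2)\lesssim\exp\big(-\delta^2/(32\lambda_K^2)\big).
\]
Since $(\lambda_i^2)$ is nonincreasing and summable, $i\lambda_i^2\to0$. For fixed $j$ this implies $k\lambda_K^2\to0$, so the last bound is at most $e^{-j^3k}$ for large $k$.

Now let $\theta\in C$ with $\|\Pi_K\theta\|\le\delta/2$. Then $\max_{v\in\mathcal R}\ip\theta v\ge(1-\delta/2)^2\ge1-\delta$. Hence $|\theta_1|\ge1-2\delta$. Moreover $|T-\tau\theta_1|\le\delta$, and so $\big||T|-\tau\big|\le\delta+2\delta j\le3j^{-2}$. As $t\ge0$, we get
\[
|T-t|\ge\big||T|-t\big|\ge|t-\tau|-3j^{-2}.
\]
The Gaussian tail bound and \eqref{eq:estimator} finish the proof of (b).

\emph{(c)} Let
\[
\mathcal Y=\{y\in X_2^\perp:\|y\|\le\delta/(8j),\ |\ip y{u_k}-\tau|\le\delta/4\}.
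\]
Suppose that $\theta=\rho(y)\omega+y$, where $y\in\mathcal Y$ and $\omega\in X_2$ is a unit vector with $\omega_1\ge1-\delta/(8j)$. Then $\theta_1\ge1-\delta/(4j)$ and $|T-\tau\theta_1|\le\delta/2$. Thus $|\theta|_V\le1-\delta$ and $\theta\in C'$. By \eqref{eq:surface},
\begin{equation}\label{eq:Cprime}
\sigma_t(C')\gtrsim\PP\big(\Omega_1\ge1-\delta/(8j)\big)\,\PP(Y_t\in\mathcal Y).
\end{equation}
The first factor is positive and depends only on $j$. Next,
\[
\pi_j=\inf_{0\le t'\le j}\PP\big(\|Y_{t'}\|<\delta/(16j)\big)
\]
is positive, being the infimum of a positive lower semicontinuous function on a compact interval. If $|t-\tau|\le j^{-4}\le\delta/8$, then for large $k$
\[
\PP(Y_t\in\mathcal Y)\ge\pi_j-\PP(|\ip G{u_k}|>\delta/8)\ge\pi_j/2 .
\]
A positive constant depending only on $j$ exceeds $e^{-k/j}$ for large $k$, so (c) follows.

\emph{(d)} Put $z=\tau-t$ and $Y'=Y_t+zQa_k=Y_\tau-zw_k$. By Lemma~\ref{lem:split}, $\|w_k\|\to0$ and $\ip{w_k}{u_k}\to0$. As in (c), $\PP(Y'\in\mathcal Y)\ge\pi_j/2$ for large $k$, uniformly in $t,\tau\in[0,j]$. By Chebyshev's inequality, $|\ip{a_k}G|\le2\sqrt{D_k/\pi_j}$ outside an event of probability $\pi_j/4$. Inverting the density in \eqref{eq:CM}, we get
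\[
\PP(Y_t\in\mathcal Y)=\E\Big[\one_{\mathcal Y}(Y')\,e^{-z\ip{a_k}G-\frac{z^2}2\ip{Qa_k}{a_k}}\Big]
\ge\frac{\pi_j}4\exp\Big(-\frac{z^2D_k}2-2j\sqrt{D_k/\pi_j}\Big).
\]
Since $D_k=2\kappa k+o(k)$ and $|z|\le j$, (d) follows from \eqref{eq:Cprime}.
\end{proof}

\subsection{Choice of the parameters}
Suppose first that $\kappa\in(0,\infty]$. For $k$ beyond a large starting value, choose nondecreasing integers $j=j(k)\to\infty$ so slowly that $k\ge k_j$ and $j^5+1\le k$. If $\kappa=\infty$, require also that $D_k\ge2j^7k$.

The indices $g$ are the pairs $(k,\tau)$ with $\tau\in j^{-4}\mathbb Z\cap[0,j]$, numbered in order of increasing $k$. There are at most $k$ indices at level $k$, so $|J_g|\ge1/(2k^4)$. Let $V_g$ be the set \eqref{eq:V}, and let $C_g'$ be the corresponding set $C'$. Given numbers $c_g\in(0,\beta]$, to be chosen below, put
\[
\eps_g=e^{-k},\qquad N_g=e^{(p-1)k/c_g},\qquad\eta_g=N_g^{-1/2}.
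\]
Then $\eps_g^{p-1}=N_g^{-c_g}$ and $N_g\ge e^{2k}$, so $\eta_g\le\eps_g$. Condition \eqref{eq:size} holds if the starting value of $k$ is large, because $\eps_g\max(1,\|v\|)\le j^3k^{-6}+j^4e^{-k}=o(k^{-4})$. Let $\mu$ be the resulting measure.

\begin{lemma}\label{lem:sum}
Fix $t\ge0$.
\begin{enumerate}[\rm(a)]
\item If $g=(k,\tau)$ and $n_0\le n\le N_g$, then $n^{-b_n(t)}\ge e^{-(p-1)k-o(k)}\,\sigma_t(C'_g)$.
\item Let $b_*\in[0,\beta]$. If $N_g^{-c_g}\sigma_t(C_g)\le N_g^{-b_*+o(1)}$ as $g\to\infty$, then $\liminf_nb_n(t)\ge b_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Minkowski's inequality, $(\E SW_{p,t}(\mu^n,\mu))^p\ge\int(\E W_p(\hat\mu_\theta^n,\hat\mu_\theta))^p\,\dd\sigma_t$. So (a) follows from Lemma~\ref{lem:gaps}(a), because $|J_g|\delta^p=e^{-o(k)}$.

For (b), Lemma~\ref{lem:basic} lets us assume that $b_*>0$. Let $0<\zeta<\min(1,b_*/2)$. We use Jensen's inequality, Lemma~\ref{lem:gaps}(b) with the suprema bounded by sums, and Lemma~\ref{lem:cones}(a). The finitely many indices with $j<t$ affect only the constant. We obtain
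\[
n^{-b_n(t)}\lesssim\Delta^{p-1}+\sum_g\big(j^4\min(\eps_g,|V_g|\Delta)\big)^{p-1}
+(\log n)^{p-1}\sum_gN_g^{-c_g}\sigma_t(C_g)\min(1,N_g/n)^\beta .
\]
In the first sum, bound the minimum by $\eps_g^\zeta(|V_g|\Delta)^{1-\zeta}$. Since $|V_g|\le4e^{k/j}=e^{o(k)}$, this sum is $O(\Delta^{(1-\zeta)(p-1)})$. In the second sum, the term of index $g$ is at most a constant times
\[
N_g^{-\zeta}\cdot N_g^{-(b_*-2\zeta)}\min(1,N_g/n)^\beta\le N_g^{-\zeta}\,n^{-(b_*-2\zeta)},
\]
and $\sum_gN_g^{-\zeta}\le\sum_kke^{-2\zeta k}<\infty$. As $\Delta^{p-1}=n^{-\beta+o(1)}$, letting $\zeta\to0$ proves (b).
\end{proof}

\begin{proof}[Proof of {\rm(ii)$\Rightarrow$(i)} in Theorem~\ref{thm:main}]
By evenness it suffices to obtain $b_n(t)\to b(t)$ for $t\ge0$. If $\kappa<\infty$ and $b$ vanishes somewhere, admissibility forces $b\equiv0$. Then we take the uniform measure on $\{0,e_1\}$, for which $W_p^p(\hat\mu^n_\theta,\hat\mu_\theta)=|\theta_1|^p\,|\mu^n(\{0\})-\frac12|$. So for $\kappa<\infty$ we may assume that $b>0$.

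\emph{The case $0<\kappa<\infty$.} Define
\[
c(\tau)=\sup_{t\in\R}\frac{b(t)}{1+s^2(t-\tau)^2}\in(0,\beta],
\]
and take $c_g=c(\tau)$ for $g=(k,\tau)$. The function $x\mapsto\log(1+s^2x^2)$ is $s$-Lipschitz, so $c$ is continuous. It is also even, and by admissibility
\begin{equation}\label{eq:envelope}
b(t)=\min_{\tau\ge0}c(\tau)\big(1+s^2(t-\tau)^2\big)\qquad\text{for }t\ge0.
\end{equation}

Fix $t\ge0$. We have $\kappa k=s^2c_g\log N_g$, and $j^3\ge\kappa(t-\tau)^2$ for large $g$. Lemma~\ref{lem:cones}(b) therefore gives
\[
-\frac{\log\big(N_g^{-c_g}\sigma_t(C_g)\big)}{\log N_g}
\ge(1-o(1))\,c(\tau)\Big(1+s^2\big(|t-\tau|-3j^{-2}\big)_+^2\Big)-o(1)\ge b(t)-o(1).
\]
The last step uses the Lipschitz bound above and \eqref{eq:envelope}. By Lemma~\ref{lem:sum}(b), $\liminf_nb_n(t)\ge b(t)$.

For the opposite bound, let $\tau_*$ attain the minimum in \eqref{eq:envelope}, and let $c'>c(\tau_*)$. Given $n$, take $k=\lceil c'\log n/(p-1)\rceil$, and let $\tau$ be a grid point of level $k$ nearest to $\tau_*$. For large $n$ we have $c(\tau)\le c'$, so $g=(k,\tau)$ satisfies $N_g\ge n$. Lemmas~\ref{lem:sum}(a) and~\ref{lem:cones}(d) give $b_n(t)\le c'(1+s^2(t-\tau_*)^2)+o(1)$. Now let $c'\downarrow c(\tau_*)$.

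\emph{The case $\kappa=\infty$.} For large $j$ there are $j$-Lipschitz functions $\phi_j:[0,\infty)\to[1/j,\beta]$ that converge pointwise to $b$. Indeed, start from continuous functions converging to $b$. Approximate the $i$-th one within $1/i$ on $[0,i]$ by a Lipschitz function, and truncate its values to $[1/i,\beta]$. Then repeat each term of the sequence sufficiently often. Take $c_g=\phi_j(\tau)$, increasing the starting value of $k$ if necessary.

Fix $t\ge0$. If $|t-\tau|\ge4j^{-2}$, then Lemma~\ref{lem:cones}(b) and $D_k\ge2j^7k$ give $\sigma_t(C_g)\lesssim e^{-j^3k}$. This is at most $N_g^{-\beta}$ for large $g$, because $\log N_g\le(p-1)jk$. If $|t-\tau|<4j^{-2}$, then $c_g\ge\phi_j(t)-4/j=b(t)-o(1)$. So Lemma~\ref{lem:sum}(b) gives $\liminf_nb_n(t)\ge b(t)$.

Conversely, let $c'>b(t)$ and $k=\lceil c'\log n/(p-1)\rceil$, and let $\tau$ be a grid point nearest to $t$. Then $c_g\to b(t)$, so $N_g\ge n$ for large $n$. Lemmas~\ref{lem:sum}(a) and~\ref{lem:cones}(c) give $b_n(t)\le c'+o(1)$. Let $c'\downarrow b(t)$.

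\emph{The case $\kappa=0$.} Here $b$ is a constant in $(0,\beta]$. Use one index at each large level $k$, with $V_g=\{0\}$, $c_g=b$, and $\eps_g,N_g,\eta_g$ as above. Then $|\theta|_g=0$, and Lemma~\ref{lem:sum} holds with $C_g'=\{\theta\in S:\theta_1\ge\frac12\}$ by the same proof. Part (b) applies with $b_*=b$. Part (a) with $k=\lceil b\log n/(p-1)\rceil$ gives $b_n(t)\le b+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} when $\bar\kappa>0$]
The function $D$ is monotone and $\log(1/r_k)\sim k$. So there is $\kappa_0\in(0,\infty)$ with $D_k\ge2\kappa_0k$ for infinitely many $k$. Fix $t_0\in\{0,1\}$. Carry out the construction using only these levels, with the single index $g=(k,t_0)$ at each of them and $c_g=\beta/2$. Lemma~\ref{lem:cones}(a)--(c) applies along these levels, and the proof of Lemma~\ref{lem:sum} is unchanged.

Along $n=\lfloor N_g\rfloor$, Lemmas~\ref{lem:sum}(a) and~\ref{lem:cones}(c) give $b_n(t_0)\le\beta/2+o(1)$. On the other hand $N_g=e^{4k}$, and Lemma~\ref{lem:cones}(b) gives $\sigma_{1-t_0}(C_g)\le N_g^{-\kappa_0/4+o(1)}$. By Lemma~\ref{lem:sum}(b),
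\[
\liminf_nb_n(1-t_0)\ge\min\Big(\beta,\ \frac\beta2+\frac{\kappa_0}4\Big)>\frac\beta2 .
\]
The two choices of $t_0$ give the two measures.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
The cases $\kappa=0$ and $\kappa=\infty$ follow directly from Theorems~\ref{thm:threshold} and~\ref{thm:main}. Let $0<s<\infty$, and put
\[
H(\tau)=\frac{1+s^2(1-\tau)^2}{1+s^2\tau^2}.
\]
For $\tau\ge0$ we have $H(\tau)\le H(0)=1+s^2$. With $x=s(\tau-1)$,
\[
\frac1{H(\tau)}=\frac{1+(x+s)^2}{1+x^2}
\]
is the Rayleigh quotient of $\left(\begin{smallmatrix}1+s^2&s\\s&1\end{smallmatrix}\right)$ at $(1,x)$. Its maximum is the top eigenvalue $\Lambda$, attained at some $x>0$. So $H\ge\Lambda^{-1}$ on $\R$, and $H([0,\infty))=[\Lambda^{-1},1+s^2]$.

Suppose that $\mu$ exists. Theorem~\ref{thm:lower} at $t_0=0$, together with $b_n(1)=b_n(-1)$, gives $b_1\le H(|\tau|)b_0\le(1+s^2)b_0$ for some $\tau$. At $t_0=1$ it gives $b_0\le b_1/H(\tau')\le\Lambda b_1$ for some $\tau'$.

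Conversely, given the two inequalities, choose $\tau\ge0$ with $b_1=H(\tau)b_0$. The function
\[
b(t)=\min\Big(\beta,\ b_0\,\frac{1+s^2(|t|-\tau)^2}{1+s^2\tau^2}\Big)
\]
is $s$-admissible and has $b(0)=b_0$ and $b(1)=b_1$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison to finite dimensions and to the Cameron--Martin theorem}\label{sub:comparison}
On $\R^d$, the surface measure of any nondegenerate Gaussian has a density bounded above and below with respect to the uniform measure on the sphere. All the resulting sliced distances are therefore equivalent up to constants, and the rates in \cite{MBW,NSGK} are unaffected by a shift. The assumption $p>1$ is also needed: for $p=1$, the proof of Lemma~\ref{lem:basic} gives the rate $n^{-1/2}$ for every $\mu\in\mathcal P_*$ and every shift.

The laws of $G$ and $h+G$ are equivalent if $\sum_ih_i^2/\lambda_i^2<\infty$, that is, if $D$ is bounded. Otherwise they are mutually singular \cite{Bogachev}. By Theorem~\ref{thm:threshold}, the rate exponents start to change only when $D$ grows logarithmically, at least along a sequence. Wiener measure exhibits all the regimes.

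\begin{example}
Let $X=L^2(0,1)$ and let $G$ be Brownian motion. Then $e_i(x)=\sqrt2\sin(\omega_ix)$ and $\lambda_i=1/\omega_i$, where $\omega_i=(i-\frac12)\pi$. Thus
\[
D(r)=\sum_i\frac{h_i^2\omega_i^2}{1+r^2\omega_i^2}.
\]
For $h=\sum_{i\ge2}\lambda_i(i\log i)^{-1/2}e_i$ we get $D(r)\sim\log\log(1/r)$. The shifted measure is singular to $\gamma$, yet the shift changes no rate in $\mathcal P_*$ by more than a factor $n^{o(1)}$.

For $h(x)=x^\alpha$ with $0<\alpha<1$, integration by parts gives
\[
h_i=\frac{\sqrt2\,\alpha}{\omega_i}\int_0^1x^{\alpha-1}\cos(\omega_ix)\,\dd x\sim\sqrt2\,\Gamma(1+\alpha)\cos\Big(\frac{\pi\alpha}2\Big)\,\omega_i^{-1-\alpha}.
\]
If $\alpha>\frac12$, then $D$ is bounded and $\kappa=0$. If $\alpha<\frac12$, then $D(r)\asymp r^{2\alpha-1}$ and $\kappa=\infty$. In this case Theorem~\ref{thm:main} with $b=\beta\one_{\R\setminus\{0\}}$ gives a compactly supported $\mu$ with
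\[
\E SW_{p,0}(\mu^n,\mu)=n^{-\frac1{2p}+o(1)},\qquad\E SW_{p,t}(\mu^n,\mu)=n^{-\frac12+o(1)}\quad\text{for every }t\ne0,
\]
and $b=\beta\one_{\{0\}}$ exchanges the two rates.

If $\alpha=\frac12$, then $h_i^2\omega_i^2\sim1/(4i)$ and $\kappa=\frac18$. So for $p=2$ and $h(x)=\sqrt{8x}$ we have $s=1$. This drift can multiply the gain over the exponent $\frac14$ by any factor between $\frac{3-\sqrt5}2$ and $2$, and by no other.
\end{example}

\end{document}
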